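\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\src}{\operatorname{src}}
\newcommand{\tgt}{\operatorname{tgt}}
\newcommand{\fail}{\mathit{fail}}

\begin{document}

\title{Event Forcing at Finite Speed: Supervisor Synthesis under Full and Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisory control with event forcing assumes that a forced event preempts its uncontrollable competitors with certainty. An actuator of finite speed only makes this likely. This paper develops the synthesis theory for forced events that can lose the race. Events occur at rates that are integer powers of a large parameter $\lambda$, and a specification bounds failure probabilities and expected sojourn times up to constant factors.
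Under full observation, the achievable behaviors are characterized by a condition on cycles. An algorithm with fewer rounds than the plant has states computes a supervisor that is maximally permissive up to constant factors. In the basic two-speed model, the largest languages achievable with failure probability $O(\lambda^{-k})$ form a chain from the supremal forcibly-controllable language to the supremal controllable language.
Under partial observation, we consider finite-state supervisors that do not depend on $\lambda$. Their existence is EXPTIME-complete if a run can end uncontrollably in every state, and undecidable without this assumption.
\end{abstract}

\begin{IEEEkeywords}
Discrete event systems, forcible events, supervisory control, partial observation, reliability, decidability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{upervisory} control theory offers two answers to the question whether a plant may enter a state in which an uncontrollable event threatens a failure. The classical theory \cite{RW,WR} forbids it. The theory of Reniers and Cai \cite{RC} permits it when a forcible event can preempt the threat.

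The second answer presumes an infinitely fast actuator. If a forced event is $\lambda$ times faster than its competitor, it loses about one race in $\lambda$. A lost race may be harmless or fatal, or it may start a recovery that involves further races. Over a long period of operation these risks accumulate, and under partial observation the supervisor may not know that a race was lost. A designer therefore needs to know how reliable a forcing supervisor can be, and how much behavior it can allow at a given reliability. We study both questions at the level of powers of $\lambda$, for which the precise rates need not be known.

In \cite{GR} and \cite[Section 3.8]{WC}, forcing is studied for untimed plants. In \cite{RC}, it is given a direct synthesis theory, with a solvability condition, a supremal solution and an algorithm. Timing and partial observation are left there as future work. In \cite{TC}, pure forcing is studied under partial observation. In \cite{BW}, forced events preempt the tick of a clock. In these models preemption always succeeds.

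In \cite{HPSW,NWZ}, controllers are synthesized that tolerate as many disturbances as possible. Such a count does not determine the failure probability, which also depends on how long the plant is exposed; see Section~\ref{sec:drift}.

In \cite{FW}, the orders of magnitude in a given Markov chain are obtained from spanning trees. We use that formula, together with the max-balanced weights of \cite{SS}. Fully observed chains with constraints or small parameters can be optimized by linear programming \cite{Altman,AF}, and recent algorithms for stochastic games cope with extremely small probabilities \cite{AC,CSG}. Under full observation, our contribution is a description of the supremal solution on the plant graph and a bound on the number of synthesis rounds that is independent of the rates.

In \cite{BP}, order-of-magnitude models are proposed for partially observed decision processes. For such processes with fixed probabilities, almost-sure safety and reachability are decidable \cite{CDH}, whereas quantitative and limit questions are undecidable \cite{MHC,GO}. Our question lies between these two kinds. The idea of merging memory states that carry the same information is taken from the almost-sure setting \cite{CCT}. Here the merging has to preserve all relevant time scales at once.

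The main results are the following.
\begin{enumerate}
\item Under full observation, we characterize the achievable orders of sojourn times (Theorem~\ref{thm:solv}). The supremal ones are found in $n-1$ rounds for a plant with $n$ states (Theorem~\ref{thm:rounds}). A stationary supervisor attains them, and no use of memory, clocks or randomness does better (Theorem~\ref{thm:sup}).
\item For nominal rate $1$, forced rate $\lambda$ and missions of bounded mean duration, there is a largest language achievable with failure probability $O(\lambda^{-k})$. It is that of \cite{RC} for $k=1$ and that of \cite{WR} for large $k$ (Theorem~\ref{thm:chain}).
\item Under partial observation, the existence of a finite-state supervisor independent of $\lambda$ is EXPTIME-complete for plants in which every state has an uncontrollable transition that ends the mission (Theorem~\ref{thm:po}). For general plants it is undecidable (Theorem~\ref{thm:undec}).
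\end{enumerate}

\paragraph*{Structure of the paper}
Section~\ref{sec:model} gives the model. Sections~\ref{sec:profiles} and~\ref{sec:alg} solve the problem under full observation, and Section~\ref{sec:chain} relates the solution to the two untimed theories. Section~\ref{sec:po} treats partial observation. Two small case studies and conclusions follow.

\section{Forcible Events of Finite Speed and Forcing Supervisory Control}
\label{sec:model}

A plant is a deterministic finite automaton $P=(Q,\Sigma,\delta,q_0,Q_m)$. Its events are partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_u$. Events of either kind may belong to the set $\Sigma_f$ of forcible events. A transition $e$ has source $\src e$ and target $\tgt e$.

Let $\lambda>1$ be a parameter. An \emph{order} is a power $\lambda^j$ with $j\in\mathbb Z$, represented by $j$ in binary. The symbols $O$, $\Omega$, $\Theta$ refer to $\lambda\to\infty$. Their constants may depend on the plant and the supervisor.

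\begin{definition}[Rated plant]
A \emph{rated plant} is a reachable and coreachable plant with a single marker state $\bot\ne q_0$, which has no outgoing transitions. Each transition $e$ has a nominal rate $\nu_e$ and, if its event is forcible, a forced rate $\varphi_e\ge\nu_e$. All these rates are orders.
\end{definition}

A run from $q_0$ to $\bot$ is a \emph{mission}. The lowest rate $l_e$ of $e$ is $0$ if its event is controllable and $\nu_e$ otherwise. The highest rate $h_e$ is $\varphi_e$ if its event is forcible and $\nu_e$ otherwise.

A \emph{supervisor} $V$ selects, at every instant, a rate in $[l_e,h_e]$ for each transition $e$ leaving the current state. These rates are the conditional intensities with which the transitions occur. The selection may depend on $\lambda$, on the entire timed history, and on random choices. The supervisor is \emph{stationary} if, for each $\lambda$, it uses a constant rate $r_e$ for each $e$. It is \emph{nonblocking} if the expected duration of the mission is finite for every $\lambda$. For a finite-state closed loop, this says that $\bot$ can be reached from every reachable state.

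For nonblocking $V$, let $x^V_q$ be the expected total time spent in $q$, and $y^V_e$ the expected number of occurrences of $e$. For bookkeeping we add a \emph{restart} transition $e_0$ from $\bot$ to $q_0$, and put $l_{e_0}=h_{e_0}=x^V_\bot=y^V_{e_0}=1$. The resulting graph is strongly connected. It has $n$ states and $m$ transitions. The expected count of a transition is the expected integral of its rate, so
\begin{equation}\label{eq:flow}
l_e\,x^V_{\src e}\le y^V_e\le h_e\,x^V_{\src e}.
\end{equation}
Moreover $y^V$ is a \emph{circulation}: at each state, inflow equals outflow.

A \emph{specification} assigns an order $b_q$, its \emph{budget}, to every state, with $b_\bot=1$. A supervisor \emph{meets} $b$ if it is nonblocking and $x^V_q=O(b_q)$ for all $q$.

For example, let illegal behavior lead to a state $\fail$ whose only transition goes to $\bot$ at the fixed rate $1$. Then $x^V_\fail$ is the failure probability, and $b_\fail=\lambda^{-k}$ is a reliability requirement. An uncontrollable transition of rate $\lambda^{-d}$ from every operating state to $\bot$ models an operating period of mean length $\lambda^d$.

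\begin{problem}[Finite-speed forcing control]\label{prob:full}
Given a rated plant and a specification $b$, decide whether some supervisor meets $b$. If so, find one, $V^*$, that is \emph{maximally permissive}: every $V$ that meets $b$ satisfies $x^V=O(x^{V^*})$ and $y^V=O(y^{V^*})$ in every coordinate.
\end{problem}

\section{Sustainable Profiles}
\label{sec:profiles}

We first collect the facts about Markov chains that are needed. Edge weights $w$ on a directed graph are \emph{cyclic} if every edge $e$ lies on a cycle whose edges all have weight at least $w_e$. This is max-balancing in the sense of \cite{SS}. Let $T_q(r)$ be the sum, over all spanning trees directed towards $q$, of the product of the $r_e$ in the tree.

\begin{lemma}\label{lem:chain}
Consider a strongly connected graph with $n$ vertices and $m$ edges.
\begin{enumerate}
\item[(a)] If $y\ge0$ is a circulation, every edge $e$ lies on a cycle whose edges $f$ all have $y_f\ge y_e/m$.
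\item[(b)] For $r>0$, the vectors $x$ for which $(r_ex_{\src e})_e$ is a circulation are the multiples of $(T_q(r))_q$. Hence changing each $r_e$ by a factor $\Theta(1)$ changes each ratio $x_q/x_{q'}$ by a factor $\Theta(1)$.
\item[(c)] If also $p>0$ and the weights $w_e=r_ep_{\src e}$ are cyclic, then $x_q/x_{q'}=\Theta(p_q/p_{q'})$.
\end{enumerate}
\end{lemma}

\begin{proof}
A circulation is a sum of at most $m$ cycle flows, which gives (a). Part (b) is the Markov chain tree theorem \cite[Chapter 6]{FW}.

For (c), note that across any cut the heaviest edges in the two directions have equal weight. Start from $\{q\}$ and repeatedly add a heaviest edge entering the current set, together with its source. This builds a tree directed towards $q$. It is also a run of Prim's algorithm on the underlying undirected graph. Its product of weights is therefore the maximum $W$ over all undirected spanning trees. Thus $W\le T_q(w)\le m^{n-1}W$ for every $q$. Finally, $T_q(r)=T_q(w)\,p_q/\prod_vp_v$.
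\end{proof}

The lemma also applies in discrete time, with transition probabilities for $r$ and expected numbers of visits for $x$.

Now return to a rated plant, with its restart transition. For a vector $p\ge0$ on $Q$, call $l_ep_{\src e}$ the \emph{demand} of $e$ and $h_ep_{\src e}$ its \emph{capacity}. The \emph{width} of $e$ is
\[
w_e(p)=\max_{\text{cycles }Z\ni e}\ \min_{f\in Z}\ h_f\,p_{\src f}.
\]
Widths are monotone and positively homogeneous in $p$. They are cyclic, because every transition of a cycle attaining $w_e(p)$ has width at least $w_e(p)$.

\begin{definition}[Sustainable profile]
A \emph{profile} assigns an order $p_q$ to each state. It is \emph{sustainable} if $l_ep_{\src e}\le w_e(p)$ for every transition $e$.
\end{definition}

In words, whatever flow the supervisor cannot prevent, it must be able to lead back to its source. Disabling removes a demand, and forcing raises a capacity.

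\begin{theorem}\label{thm:solv}
Let $p$ be a profile with $p_\bot=1$. There is a nonblocking supervisor $V$ with $x^V=\Theta(p)$ iff $p$ is sustainable. In that case the stationary rates
\begin{equation}\label{eq:rates}
r_e=w_e(p)/p_{\src e}
\end{equation}
give $x^V=\Theta(p)$ and $y^V=\Theta(w(p))$.
\end{theorem}

\begin{proof}
(Sufficiency) The width of $e$ is positive and lies between its demand and its capacity. So the rates \eqref{eq:rates} are positive and admissible, and the supervisor is nonblocking. Apply Lemma~\ref{lem:chain}(c) with $x^V_\bot=p_\bot=1$, and use $y^V_e=r_ex^V_{\src e}$.

(Necessity) By \eqref{eq:flow} and Lemma~\ref{lem:chain}(a), every nonblocking $V$ satisfies
\begin{equation}\label{eq:width}
l_e\,x^V_{\src e}\le y^V_e\le m\,w_e(x^V).
\end{equation}
If $x^V=\Theta(p)$, then $l_ep_{\src e}=O(w_e(p))$. The width is an order and the demand is zero or an order, so $l_ep_{\src e}\le w_e(p)$.
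\end{proof}

\begin{prop}
For every specification $b$ there is a greatest sustainable profile $p^*\le b$.
\end{prop}

\begin{proof}
Let $p_q$ be the largest product of the $h_f$ over spanning trees directed towards $q$. Adding a transition $e$ with source $q$ to such a maximal tree creates a cycle. Removing any $f$ on that cycle leaves a tree directed towards $\src f$, so $h_fp_{\src f}\ge h_ep_q$. Hence $p$ is sustainable, and so is a multiple of $p$ below $b$.

By monotonicity, the pointwise maximum of two sustainable profiles is sustainable. Exponents are integers and bounded above, so a greatest such profile exists.
\end{proof}

\section{Synthesizing the Maximally Permissive Supervisor}
\label{sec:alg}

For $p\ge0$ define
\[
\Phi(p)_q=\min\Bigl(p_q,\ \min_{e:\ \src e=q,\ l_e>0}w_e(p)/l_e\Bigr).
\]
The map $\Phi$ is monotone and positively homogeneous. A profile is sustainable iff it is a fixed point. Algorithm~\ref{alg} iterates $\Phi$ from $b$. Where untimed synthesis deletes a state, it lowers the time allowed in that state. A state can be lowered repeatedly, so a bound on the number of rounds that is independent of the exponents needs an argument.

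\begin{algorithm}
\caption{Synthesis with forcing at finite speed}\label{alg}
\begin{algorithmic}[1]
\Require rated plant with $n$ states, specification $b$
\State $p^0\gets b$
\For{$i=0,\dots,n-2$}
\State $p^{i+1}\gets\Phi(p^i)$
\EndFor
\If{$p^{n-1}_\bot<1$}
\State \Return ``no supervisor''
\Else
\State \Return the rates \eqref{eq:rates} for $p=p^{n-1}$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence and complexity]\label{thm:rounds}
In Algorithm~\ref{alg}, $p^{n-1}=p^*$. The algorithm uses $O(nm\log m)$ additions, subtractions and comparisons of exponents.
\end{theorem}

\begin{proof}
By monotonicity, $p^*\le p^{i+1}\le p^i$. So the sets $A_i=\{q\mid p^i_q=p^*_q\}$ increase with $i$. The set $A_0$ is nonempty, since otherwise $\lambda p^*$ would be sustainable and below $b$. It suffices to exclude $A_{i+1}=A_i\ne Q$.

Suppose this happens, and let $N=Q\setminus A_i$. Then $\lambda p^*_q\le b_q$ on $N$. We find a nonempty $U\subseteq N$ on which $p^*$ can be multiplied by $\lambda$. Demands and capacities refer to $p^*$ unless stated otherwise.

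\paragraph*{Demands from $N$ lead back to $N$}
Let $e$ have source in $N$ and demand $t>0$. Let $R$ be the set of states reachable from $\tgt e$ by transitions of capacity greater than $t$. We claim that $R$ meets $N$. Otherwise $R\subseteq A_i$, and every cycle through $e$ must leave $R$. A transition leaving $R$ has capacity at most $t$, under $p^i$ as well as under $p^*$. Hence $w_e(p^i)\le t$. This puts $\src e$ in $A_{i+1}$, a contradiction.

\paragraph*{Construction of $U$}
Let $t_1>\dots>t_s$ be the distinct positive demands of transitions with source in $N$. Put $U_0=N$ and $H_0=\varnothing$. For $j=1,\dots,s$ define:
\begin{itemize}
\item $H_j$, the transitions of capacity greater than $t_j$, together with those of capacity $t_j$ whose source is in $U_{j-1}$;
\item $U_j$, the states $u\in U_{j-1}$ such that every state of $U_{j-1}$ reachable from $u$ in $H_j$ can reach $u$ in $H_j$.
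\end{itemize}
Then $H_{j-1}\subseteq H_j$. Every state of $U_{j-1}$ reaches $U_j$ in $H_j$, so by induction every state of $N$ does. In particular $U=U_s$ is nonempty.

Suppose $u\in U$ and $v\in U_{j-1}$ are mutually reachable in $H_j$. Then they are so in all later graphs, and $v$ survives each of the steps $j,\dots,s$ together with $u$. Hence $v\in U$.

\paragraph*{Raising $U$}
Let $e$ have source $u\in U$ and demand $t_j$. Then $e\in H_j$. Within $H_j$, its target reaches $N$ by the claim. From there it reaches $U_{j-1}$, and from there $u$, because $u\in U_j$. So $e$ lies on a cycle of $H_j$. Each transition of this cycle either has capacity at least $\lambda t_j$, or has capacity $t_j$ and source in $U_{j-1}$, hence in $U$.

Multiply $p^*$ by $\lambda$ on $U$. All capacities on this cycle are then at least $\lambda t_j$, the new demand of $e$. Transitions with source outside $U$ keep their demand, and no width decreases. The new profile is sustainable and below $b$, which contradicts the maximality of $p^*$.

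\paragraph*{Complexity}
Insert the transitions in order of decreasing capacity. The width of $e$ is the smaller of its capacity and the level at which its endpoints become strongly connected. The hierarchy of strong components, and with it all widths, can be computed with $O(m\log m)$ operations \cite{Tarjan}.
\end{proof}

Since $m\le|Q||\Sigma|+1$, this is within a logarithmic factor of the bound $O(|Q|^2|\Sigma|)$ for ideal forcing \cite{RC}.

\begin{theorem}[Correctness]\label{thm:sup}
Some supervisor meets $b$ iff $p^*_\bot=1$. In that case the supervisor $V^*$ returned by Algorithm~\ref{alg} solves Problem~\ref{prob:full}, with $x^{V^*}=\Theta(p^*)$ and $y^{V^*}=\Theta(w(p^*))$.
\end{theorem}

\begin{proof}
Let $V$ meet $b$, say $x^V\le Kb$ for large $\lambda$. By \eqref{eq:width}, $x^V\le m\Phi(x^V)$. Iterating and using Theorem~\ref{thm:rounds} gives
\[
x^V\le m^{n-1}\Phi^{n-1}(x^V)\le Km^{n-1}p^*.
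\]
As $x^V_\bot=1$, we get $p^*_\bot=1$. By \eqref{eq:width} again, $y^V=O(w(p^*))$. Theorem~\ref{thm:solv} gives the rest.
\end{proof}

\begin{remark}
Multiplying the rates of the plant by unknown positive constants changes only the constants in these results. This follows from Lemma~\ref{lem:chain}(b) and from \eqref{eq:width} with a larger factor.

Intermediate rates need no proportional actuator. Write the rate vector at $q$ as a convex combination $\sum_a\theta_aa$ of vectors with $a_e\in\{l_e,h_e\}$. On entering $q$, and at each tick of a Poisson timer of rate $1$, draw $a$ with probability proportional to $\theta_a(1+\sum_ea_e)$. The share of time spent under $a$ is then $\theta_a$, so $x$ and $y$ are unchanged.
\end{remark}

\section{From Forcible-Controllability to Controllability}
\label{sec:chain}

Let $P$ be an untimed plant with $L_m(P)\ne\varnothing$, in which illegal behavior is represented by blocking states. A language $K\subseteq L_m(P)$ is \emph{forcibly-controllable} \cite{RC} if after each $s\in\overline K$ one of the following holds:
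\begin{itemize}
\item $\overline K$ allows every eligible uncontrollable event;
\item $\overline K$ allows at least one event, and only forcible ones.
\end{itemize}
It is \emph{controllable} if the first always holds. Let $K_F$ and $K_C$ be the supremal sublanguages of $L_m(P)$ with these respective properties. Both are regular \cite{RC,WR}.

Construct a rated plant $\hat P$ as follows. All nominal rates are $1$ and all forced rates are $\lambda$. The blocking states are merged into $\fail$, whose only transition leads to $\bot$. For each marker state $q$, the transitions entering $q$ are redirected to a new \emph{gate} $\hat q$, and transitions $\hat q\to q$, $\hat q\to\bot$ and $q\to\bot$ are added. New transitions carry fresh uncontrollable, nonforcible events, and unreachable states are deleted. Thus each completed task ends the mission with probability $1/2$, and the mission may also end while the plant rests in a marker state.

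For an integer $k\ge1$, call a supervisor for $\hat P$ \emph{$k$-reliable} if it is nonblocking, its expected duration is $O(1)$, and its failure probability is $O(\lambda^{-k})$. Call $s\in\Sigma^*$ \emph{typical} for a supervisor if, with probability $\Omega(1)$, the mission starts with $s$ when fresh events are erased. Let $L_k$ be the set of strings that are typical for some $k$-reliable supervisor.

\begin{theorem}\label{thm:chain}
If $L_k\ne\varnothing$, then $L_k$ is the set of typical strings of a single stationary $k$-reliable supervisor. It is generated by a subautomaton of $P$ obtained from Algorithm~\ref{alg}. Moreover, if $\hat P$ has $n$ states, then
\[
\overline{K_F}=L_1\supseteq L_2\supseteq\dots\supseteq L_n=L_{n+1}=\dots=\overline{K_C}.
\]
\end{theorem}

\begin{proof}
The inclusions $L_k\supseteq L_{k+1}$ are immediate. Being $k$-reliable means meeting the specification with $b_\fail=\lambda^{-k}$ and all other budgets $1$. If $p^*_\bot<1$, then $L_k=\varnothing$. In the next three steps we therefore assume $p^*_\bot=1$.

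Write $w=w(p^*)$. Let $D_j$ be the set of states reachable from $\bot$ by transitions of width at least $\lambda^{-j}$. Since $w$ is cyclic, these transitions make $D_j$ strongly connected. For $j<k$ we have $\fail\notin D_j$. If a gate is in $D_j$, then so is its marker state, because the two exits of a gate have the same fixed rate. Let $S$ be the subautomaton of $P$ formed by the states in $D_0$ and their transitions of width at least $1$.

\paragraph*{$L_k=L(S)$}
Each transition of a typical string has expected count $\Omega(1)$, hence width at least $1$ by Theorem~\ref{thm:sup}. So $L_k\subseteq L(S)$. Conversely, use the rates $\min(w_e,1)/p^*_{\src e}$. They are admissible, since no demand exceeds $1$. The weights $\min(w_e,1)$ are cyclic, so this supervisor is $k$-reliable by Lemma~\ref{lem:chain}(c). A transition of width at least $1$ has the largest rate at its source and is taken with probability at least $1/m$. Hence every string of $L(S)$ is typical.

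\paragraph*{$L_k\subseteq\overline{K_F}$}
Every state of $D_0$ reaches $\bot$ within $D_0$, by transitions of width at least $1$. Such a path passes through a gate or a marker state, so $S$ is nonblocking. Let $q$ be a state of $S$. If $p^*_q=1$, its uncontrollable transitions have demand $1$ and belong to $S$. If $p^*_q<1$, only forcible transitions from $q$ can have width at least $1$, and at least one does. Thus $L_m(S)$ is forcibly-controllable.

\paragraph*{$L_k\subseteq\overline{K_C}$ for $k\ge n$}
Since $|D_0|\ge2$, there is $j\le k-2$ with $D_j=D_{j+1}$. Each $q\in D_j$ has an outgoing transition of capacity at least $\lambda^{-j}$, so $p^*_q\ge\lambda^{-j-1}$. Its uncontrollable transitions therefore have width at least $\lambda^{-j-1}$ and stay in $D_j$. The subautomaton of $P$ induced by $D_j$ is thus controllable and nonblocking, and it contains $S$.

\paragraph*{The reverse inclusions}
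Let $K$ be $K_F$ or $K_C$, and assume it is nonempty. While the string stays in $\overline K$, give the events that $\overline K$ forbids their lowest rate. Give the allowed events rate $1$ if they include all eligible uncontrollable events, and force them otherwise. After the string has left $\overline K$, use rate $1$ everywhere.

Each allowed event is taken with probability at least $1/m$, so all strings of $\overline K$ are typical. A string of $\overline K$ either has a nonempty continuation of bounded length into $K$, which reaches a gate, or has no continuation and ends in a marker state where nothing is forced. Hence the expected number of steps and the expected duration are $O(1)$. Each step leaves $\overline K$ with probability $O(1/\lambda)$, and with probability $0$ if $K=K_C$. So $\overline{K_F}\subseteq L_1$, and $\overline{K_C}\subseteq L_k$ for all $k$.
\end{proof}

For every $k$ there is a plant with $L_k\ne L_{k+1}$. Take states $0,\dots,k+1$, with $0$ initial and marked and $k+1$ blocking. Add a controllable transition $0\to1$. For $1\le i\le k$, add an uncontrollable transition $i\to i+1$ and a forcible transition $i\to i-1$. The least failure probability after entering state $1$ is $\Theta(\lambda^{-k})$.

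\section{Forcing at Finite Speed under Partial Observation}
\label{sec:po}

Let $\Sigma_o\subseteq\Sigma$ be the observable events of a rated plant. A \emph{pattern} $\gamma$ declares each event disabled, enabled or forced, as far as its attributes permit. The transitions of that event then have rate $0$, $\nu_e$ or $\varphi_e$.

An \emph{ordinary supervisor} is a complete deterministic finite automaton over $\Sigma_o$ with a pattern attached to each of its memory states. It has no clock, uses no randomness, and does not depend on $\lambda$. It is thus the usual kind of supervisor, run on actuators of finite speed. By Lemma~\ref{lem:chain}(b), whether it meets $b$ does not depend on constant factors in the rates.

\begin{problem}\label{prob:po}
Given a rated plant, $\Sigma_o$ and $b$, decide whether some ordinary supervisor meets $b$.
\end{problem}

No bound on the memory is given. Call the plant \emph{clocked} if every state other than $\bot$ has an uncontrollable transition to $\bot$. Its rate may be any order.

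In a clocked plant every mission ends, so progress has to be demanded through budgets. For an operating period $\lambda^d$, take two copies of the operating states. An unobservable, uncontrollable inspection event of rate $\lambda^{-d}$ moves the plant to the second copy, and the next completed task moves it back. Budget $1$ on the second copy then bounds the mean wait from a random instant to the next completed task or the end of the mission.

\begin{theorem}\label{thm:po}
For clocked plants, Problem~\ref{prob:po} is EXPTIME-complete. If a solution exists, one can be constructed in exponential time. Hardness holds already with nominal rate $1$ and forced rate $\lambda$.
\end{theorem}

The proof replaces each memory state by the orders of the expected numbers of visits that the plant states receive in it. Memory states with the same description are merged, which preserves cyclic weights. Merging makes the memory updates nondeterministic. We resolve them first by coin tosses and then by a fixed periodic sequence.

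\subsection{Types and schemes}

Charge cost $1/b_q$ per time unit in each state $q\ne\bot$. A supervisor for a clocked plant meets $b$ iff its expected total cost is $O(1)$. Let $H$ be twice the largest absolute value of an exponent in the input, and put $\eta=\lambda^{-H}$. The expected remaining duration is always at most $\lambda^{H/2}$. So from any state, under any control, the expected remaining cost and number of events are $O(\lambda^H)$.

A \emph{step} lasts from the start or from an observation until the next observation or the end of the mission. Consider a step that begins in $q$ under pattern $\gamma$. We use three quantities:
\begin{itemize}
\item $\kappa_\gamma(q,\sigma,q')$, the order of the probability that it ends with observation $\sigma$ in state $q'\ne\bot$;
\item $\kappa_\gamma(q,\bot)$, the order of the probability that it ends the mission;
\item $c_\gamma(q)$, the order of its expected cost.
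\end{itemize}
We put $\kappa=0$ for an impossible outcome. To see that these orders exist, apply Lemma~\ref{lem:chain}(b) to the chain of a single step, with one extra state for each outcome. They can be computed in exponential time by listing trees. Note that $\kappa\le1$ and $\kappa_\gamma(q,\bot)>0$.

A \emph{type} is a pair $\tau=(\gamma,\pi)$ of a pattern and a map
\[
\pi:Q\setminus\{\bot\}\to\{0\}\cup\{\lambda^j\mid -H\le j\le H\}
\]
such that $\pi(q)c_\gamma(q)\le1$ for all $q$. There are at most $3^{|\Sigma|}(2H+2)^n$ types, which is exponential in the input length.

\begin{definition}[Scheme]
A \emph{scheme} consists of a set $\mathcal T$ of types, a set $I\subseteq\mathcal T$ of initial types, and a set $\Delta\subseteq\mathcal T\times\Sigma_o\times\mathcal T$ of updates, with at least one update for each pair $(\tau,\sigma)$. Its graph has the nodes $\bot$ and $(q,\tau)$ for $q\ne\bot$. With $\tau=(\gamma,\pi)$, its edges are:
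\begin{itemize}
\item $(q,\tau)\to(q',\tau')$ of weight $\pi(q)\kappa_\gamma(q,\sigma,q')$, for each $(\tau,\sigma,\tau')\in\Delta$;
\item $(q,\tau)\to\bot$ of weight $\pi(q)\kappa_\gamma(q,\bot)$;
\item $\bot\to(q_0,\tau)$ of weight $1$, for $\tau\in I$.
\end{itemize}
An edge is \emph{heavy} if its weight is at least $\eta$, and \emph{light} otherwise. The scheme is \emph{valid} if every heavy edge lies on a cycle of edges of at least its own weight.
\end{definition}

\begin{lemma}\label{lem:nec}
If an ordinary supervisor meets $b$, there is a valid scheme with $I\ne\varnothing$.
\end{lemma}

\begin{proof}
At the beginnings of steps, the closed loop is a finite Markov chain on pairs $(q,\mu)$, where $\mu$ is the memory state. By Lemma~\ref{lem:chain}(b), the expected number of visits to $(q,\mu)$ is zero or has an order, which is at most $\lambda^H$. Let $\pi_\mu(q)$ be this order if it is at least $\eta$, and $0$ otherwise. The total cost is $O(1)$, so the pattern of $\mu$ and the map $\pi_\mu$ form a type $\tau_\mu$. Let the scheme be the image of the supervisor under $\mu\mapsto\tau_\mu$.

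A heavy edge of weight $t$ is the image of a closed-loop transition, possibly the restart, with expected count $\Theta(t)$. By Lemma~\ref{lem:chain}(a), this transition lies on a cycle with expected counts $\Omega(t)$. All nodes of that cycle are visited $\Omega(\eta)$ times, so none of their entries was replaced by $0$. Its image is therefore a closed walk through the given edge, with all weights at least $t$.
\end{proof}

Now take a scheme and $\tau_0\in I$. Let $C=\{1,\dots,|\mathcal T|\}$ be a set of \emph{coins}. For each $(\tau,\sigma)$, fix a map from $C$ onto the updates for that pair. A sequence of coins, one per step, then determines a supervisor. It starts in $\tau_0$, applies the pattern of its current type, and follows the update selected by the coin. The closed loop moves on the nodes of the graph of the scheme.

\begin{lemma}\label{lem:suf}
If the scheme is valid and the coins are independent and uniform, the expected total cost is $O(1)$.
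\end{lemma}

\begin{proof}
Form an auxiliary graph on $\bot$ and the nodes $(q,\tau)$ with $\pi(q)>0$. Keep all heavy edges. Their endpoints are present, since they lie on cycles of heavy edges. Redirect each light edge of positive weight to $\bot$, and add a reverse edge of the same weight. The weights are now cyclic. Every node has an edge to $\bot$, because the plant is clocked. Hence the graph is strongly connected.

Give each edge leaving $(q,\tau)$ its closed-loop probability, which is $\Theta(\text{weight}/\pi(q))$. At $\bot$, use probabilities proportional to the weights; these weights sum to $\Theta(1)$. By Lemma~\ref{lem:chain}(b) and (c), an excursion from $\bot$ visits $(q,\tau)$ an expected $\Theta(\pi(q))$ times. It starts at $(q_0,\tau_0)$ with probability $\Theta(1)$, and in that case it follows the closed loop until the first light edge.

So, up to its first light edge, the closed loop visits each node an expected $O(\pi(q))$ times. These steps cost $O(1)$, since $\pi(q)c_\gamma(q)\le1$. A light edge is taken with probability $O(\eta)$, and the expected cost after it is $O(\lambda^H)$.
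\end{proof}

\subsection{Removing the coins}

\begin{lemma}\label{lem:derand}
Consider a chain on a finite set $Z$ with initial state $z_{\mathrm{in}}$ and terminal state $\bot$, driven by coins from a finite set $C$. Suppose that each transition probability is $0$ or $\Theta(\lambda^{-j})$ for some integer $j$, and that every state moves to $\bot$ with positive probability under every coin. Let $\bar\xi(z)$ be the expected number of visits to $z$ under independent uniform coins.

Then there is a nonempty word $v$ over $C$, independent of $\lambda$, such that the expected numbers of visits under $vvv\cdots$ satisfy $\xi=O(\bar\xi)$. It can be computed from the exponents in polynomial time.
\end{lemma}

\begin{proof}
Call a move under a coin \emph{likely} if its probability is $\Theta(1)$. Every state other than $\bot$ has a likely move under every coin. Consider the graph of all likely moves. Let $R$ be the union of its closed strong components other than $\{\bot\}$. Let $\rho(z_0,z)$ be the largest order of the probability of a path from $z_0$ to $z$, over all choices of coins, and $0$ if there is no path. It is attained with fewer than $|Z|$ moves. It does not change when $z_0$ is replaced by another state of its component.

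We choose a nonempty $v$ with two properties.
\begin{enumerate}
\item[(i)] From each state, some prefix of $v$ leads into $R\cup\{\bot\}$ with probability $\Omega(1)$.
\item[(ii)] For all $z_0\in R$, $z\ne\bot$ and $a\in C$ with $\rho(z_0,z)>0$, the word $v$ has a prefix $v'a$ such that $v'$ leads from $z_0$ to $z$ with probability $\Omega(\rho(z_0,z))$.
\end{enumerate}
Treat these requirements one at a time. From the state in question, follow likely moves along the word built so far. For (i), append the coins of a path of likely moves into $R\cup\{\bot\}$. For (ii), the state reached is still in the component of $z_0$; append the coins of a best path to $z$, followed by $a$. Each requirement adds at most $|Z|$ letters and preserves the earlier ones.

Under $vvv\cdots$, the state and the position in $v$ form a finite Markov chain. By (i), its expected time to enter $R\cup\{\bot\}$ is $O(1)$ from anywhere. Decompose a walk ending in $z$ at its last visit to $R$, or at its start if there is none, and erase the loops from the remaining part. There are boundedly many loop-free paths. The loops erased at each point of such a path avoid $R$, so they contribute a factor $O(1)$. Hence, for $z\ne\bot$,
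\begin{equation}\label{eq:last}
\xi(z)=O\Bigl(\rho(z_{\mathrm{in}},z)+\sum_{z_0\in R}\xi(z_0)\rho(z_0,z)\Bigr).
\end{equation}

Let $\xi(z,a)$ and $\bar\xi(z,a)$ count the visits to $z$ at which coin $a$ is used. After a visit to $z_0\in R$, the chain is still in the same component at the next start of $v$ with probability $\Omega(1)$. By (ii), it therefore uses $a$ in $z$ within $2|v|$ steps with probability $\Omega(\rho(z_0,z))$. Each such use is counted for at most $2|v|+1$ visits, so
\[
\xi(z,a)=\Omega(\xi(z_0)\rho(z_0,z)).
\]
Also $\bar\xi(z,a)=\bar\xi(z)/|C|=\Omega(\rho(z_{\mathrm{in}},z))$. With \eqref{eq:last}, this shows that for every reachable $z\ne\bot$ and every $a$,
\[
\theta(z,a):=\frac{\xi(z,a)+\bar\xi(z,a)}{\xi(z)+\bar\xi(z)}=\Theta(1).
\]
The vector $(\xi+\bar\xi)/2$ solves the balance equations of the chain that draws coin $a$ in $z$ with probability $\theta(z,a)$. The transition probabilities of that chain are within constant factors of those under uniform coins. Lemma~\ref{lem:chain}(b), applied with a restart edge, gives $\xi+\bar\xi=\Theta(\bar\xi)$.
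\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:po}]
(Upper bound) Given a valid scheme with $I\ne\varnothing$, apply Lemma~\ref{lem:derand} to its closed loop. Storing the type and the position in $v$ gives an ordinary supervisor. The expected cost of a step depends only on the node, so by Lemma~\ref{lem:suf} this supervisor meets $b$. With Lemma~\ref{lem:nec}, Problem~\ref{prob:po} is solvable iff such a scheme exists.

To decide this, start with all types, all of them initial, and all updates. Repeat the following deletions as long as possible.
\begin{itemize}
\item If a heavy edge violates validity, delete the update or initial mark that produces it. For an edge into $\bot$, delete the type of its source.
\item Delete a type that lacks an update for some observable event.
\end{itemize}
A type is deleted together with its initial mark and all updates involving it. By induction, nothing that belongs to a valid scheme is ever deleted, and the final scheme is valid. The work, including the construction of $v$, is polynomial in the number of types and the input length, once $\kappa$ and $c$ are known.

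(Lower bound) In a safety game with imperfect information, a player repeatedly picks an action, an opponent picks one of the successor positions for that action, and the player receives the observation of the new position. Every action has a successor. Deciding whether the player can avoid the bad positions forever is EXPTIME-complete, and finite memory suffices \cite{Reif,BD}.

Build a plant with a state for each position, and identify the bad positions with $\fail$. Actions are controllable, forcible and observable events. After an action, an unobservable uncontrollable event selects the successor. An observable uncontrollable event then announces its observation and enters it. Each other position has an uncontrollable transition to $\fail$, and every state has one to $\bot$. Nominal rates are $1$ and forced rates are $\lambda$. Let $b_\fail=\lambda^{-1}$ and let all other budgets be $1$.

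Forcing the action of a winning strategy and disabling the others meets $b$, since $O(1)$ positions are visited in expectation. Conversely, let an ordinary supervisor meet $b$. At a position reached by a history of probability $\Omega(1)$, it must force some action, as it would otherwise fail with probability $\Omega(1)$. Let the player pick the first forced action. By induction, every finite play consistent with this strategy has probability $\Omega(1)$, and so contains no bad position.
\end{proof}

\subsection{Plants that are not clocked}

The clock made it possible to ignore all flows below $\eta$. Without it, an extremely rare mistake may last long enough to matter.

\begin{theorem}\label{thm:undec}
For general rated plants, Problem~\ref{prob:po} is undecidable.
\end{theorem}

\begin{proof}
A nondeterministic automaton with weights in $\mathbb N$ assigns to a word the least total weight of an accepting run, or $\infty$ if there is none. By Krob's theorem \cite{Krob}, it is undecidable whether two such functions satisfy $g_1\le g_2$ on all words. We may assume both are finite everywhere. Indeed, one can check that $g_1$ is finite wherever $g_2$ is, and then set both to $0$ on the regular set where $g_2=\infty$. We may also assume that each automaton has one initial state.

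\paragraph*{The plant}
The observable events are the input letters and a separator $\#$. They are controllable, nonforcible, and have rate $1$. All other events are fresh, uncontrollable and nonforcible. The plant has modes $i=1,2$. Its \emph{ready} states are the pairs $(i,s)$, where $s$ is a state of the automaton for $g_i$ or a nonaccepting dead state. Exactly the observable events are eligible there. Each leads to an intermediate state with the following exits.
\begin{itemize}
\item After a letter, each transition from $s$ to $s'$ of weight $j$ on that letter gives an exit to $(i,s')$ of rate $\lambda^{-j}$. An exit of rate $1$ leads to the dead state of mode $i$.
\item After $\#$, an exit of rate $1$ leads to the initial state of mode $i$. In mode $1$, an exit of rate $\lambda^{-1}$ leads to $\bot$. If $s$ is accepting, a further exit of rate $\lambda^{-1}$ leads from mode $1$ to the initial state of mode $2$, or from mode $2$ to $\bot$.
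\end{itemize}
The plant starts in mode $1$, and unreachable states are deleted. Budgets are $\lambda$ in mode $1$ and $1$ in mode $2$.

A \emph{round} is a word $u$ followed by $\#$. For fixed $u$, the further exit is taken with probability $\Theta(\lambda^{-1-g_i(u)})$. Whatever the word, a round leaves mode $1$ with probability between $1/(\lambda+2)$ and $2/\lambda$.

\paragraph*{If $g_1(u)>g_2(u)$}
Let the supervisor enable one event at a time and repeat $u\#$. Mode $1$ lasts $O(\lambda)$ rounds in expectation. Mode $2$ is entered with probability $O(\lambda^{-g_1(u)})$ and then lasts $O(\lambda^{1+g_2(u)})$ rounds. So the specification is met.

\paragraph*{If $g_1\le g_2$}
Consider any nonblocking ordinary supervisor. Each observed event is uniform among those enabled. So the memory evolves by a rule that depends neither on $\lambda$ nor on the hidden moves. Every finite sequence of observations generated by this rule occurs with positive probability, and missions end only after $\#$. By nonblocking, $\#$ can therefore be reached from every reachable memory state. Hence round lengths have exponential tails, and the memory states at the starts of rounds form a finite Markov chain independent of $\lambda$.

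Take a reachable recurrent class $M$ of this chain. Among the words that can be played in a round starting in $M$, let $u$ minimize $g_2$, and put $j=g_2(u)$. In expectation, $\Omega(\lambda)$ rounds of mode $1$ start in $M$ and play $u$. Since $g_1(u)\le j$, mode $2$ is entered with memory in $M$ with probability $\Omega(\lambda^{-j})$.

From then on, every accepting run on a word $u'$ that is played has weight at least $j$. Such a run contains at most $j$ transitions whose weights already sum to at least $j$. By a union bound, acceptance has probability $O((1+|u'|)^j\lambda^{-j})$, uniformly in $u'$. Averaging over $u'$, each round ends the mission with probability $O(\lambda^{-1-j})$. The expected time in mode $2$ is thus $\Omega(\lambda^{-j}\lambda^{1+j})=\Omega(\lambda)$, which violates the budget.
\end{proof}

\section{Case Study: Small Manufacturing Line}

Consider the line of \cite{RC} and \cite[Section 3.8]{WC}. Two machines are separated by a buffer of size one. Starts are controllable, completions are uncontrollable, and only $start\_M_2$ is forcible. A state lists whether each machine is idle or busy, followed by the buffer content. In $BI1$ and $BB1$, completion on $M_1$ overflows the buffer.

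Apply the construction of Section~\ref{sec:chain}. The overflow transitions give $p^*\le\lambda^{-k}$ on $BI1$ and $BB1$. The profile with value $\lambda^{-k}$ on these states and on $\fail$, and $1$ elsewhere, is sustainable. So it is $p^*$.

The supervisor $V^*$ forces $start\_M_2$ at full speed in $BI1$. It allows $start\_M_1$ at rate $\lambda^{1-k}$ in $II1$ and at rate $\lambda^{-k}$ in $IB1$. For $k=1$, the typical behavior is that of the forcing supervisor of \cite{RC}. For $k\ge2$, it is that of the classical supervisor. In this plant, the extra freedom gained by forcing costs a failure probability of order $1/\lambda$, and no supervisor obtains it more cheaply.

\section{Case Study: Holding a Drifting Process}
\label{sec:drift}

A process starts at level $1$ and drifts uncontrollably along $1\to2\to3\to\fail$ at rate $1$. Controllable corrections $3\to2$ and $2\to1$ can be forced at rate $\lambda$. A slow controllable transition $1\to\bot$ of rate $\lambda^{-1}$ completes the job. Give each level budget $\lambda$.

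A failure takes two consecutive lost races, which suggests that $b_\fail=\lambda^{-2}$ can be met. The exponents computed by Algorithm~\ref{alg} are as follows.
\[
\begin{array}{c|rrrrr}
 & 1 & 2 & 3 & \fail & \bot\\ \hline
p^0 & 1 & 1 & 1 & -2 & 0\\
p^1 & 1 & 1 & -2 & -2 & 0\\
p^2 & 1 & -1 & -2 & -2 & 0\\
p^3 & 0 & -1 & -2 & -2 & 0\\
p^4 & 0 & -1 & -2 & -2 & -1
\end{array}
\]
So no supervisor meets this specification: the process must be held for about $\lambda$ time units, during which the races are repeated. For $b_\fail=\lambda^{-1}$ the iteration stabilizes at $(1,0,-1,-1,0)$, and a supervisor exists. The table also shows that all $n-1$ rounds can be necessary.

\section{Conclusions}

Supervisory control with event forcing keeps its structure when forced events can lose their races. Under full observation there is a solvability condition, a supremal solution, and an algorithm of nearly the classical cost. Ideal forcing and pure disabling are the two ends of one scale of reliability. Under partial observation, the existence of an ordinary supervisor is EXPTIME-complete for clocked plants and undecidable in general.

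All guarantees are up to factors independent of $\lambda$, and these factors can grow quickly with the size of the plant and the supervisor. For a particular actuator, the synthesized closed loop should therefore also be evaluated numerically. Under partial observation we have not treated maximal permissiveness, nor supervisors that use timers or whose memory grows with $\lambda$.

\end{document}
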